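\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\AP}{\mathit{AP}}
\newcommand{\K}{\mathtt{K}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\cf}{\mathbin{\Box\!\!\rightarrow}}
\newcommand{\ucf}{\mathbin{{\boxdot}\!\!\rightarrow}}
\newcommand{\mcf}{\mathbin{\Diamond\!\!\rightarrow}}
\newcommand{\kripke}{\mathcal{K}}
\newcommand{\ekripke}{\mathcal{E}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\offer}{\mathit{offer}}
\renewcommand{\models}{\vDash}

\title{Model Checking Explainability Requirements on Lassos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic YLTL of Finkbeiner and Siber specifies explainability by combining linear time, knowledge and counterfactuals. Their main theorem states that model checking is decidable for finite-state systems with synchronous perfect recall whose similarity relations are given by epistemic temporal formulas. Its proof passes through two hyperlogics and ultimately rests on the complementation of B\"uchi automata. We give a short proof of the full theorem from first principles. We write out the semantics of the formula and show that each quantifier can be restricted to lassos of a computable length, which leaves a finite evaluation. The argument uses no automata, no semigroups, no appeal to Ramsey's theorem and no earlier decidability result. The lengths are non-elementary, so the gain is in the proof and not in the running time.
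\end{abstract}

\section{Introduction}\label{sec:intro}

An agent who is turned down by an automated system may want to know what would have changed the outcome. Finkbeiner and Siber~\cite{FS25} turn this wish into a property of the system. Their logic YLTL expresses requirements such as
\[
  \Box\Big(\lnot\offer \rightarrow \bigvee_{\alpha} \K_a(\alpha \mcf_a \offer)\Big) \enspace,
\]
where $\alpha$ ranges over finitely many possible applications. The formula says that after every rejection, agent $a$ knows of an application that might have led to an offer. The main theorem of~\cite{FS25} is that such formulas, with arbitrary nesting of the operators, can be checked algorithmically on finite Kripke structures. Here knowledge has the synchronous perfect-recall semantics, and the similarity relations behind the counterfactuals are specified by counterfactual-free formulas. In this paper we give a simpler proof of that theorem.

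\paragraph*{Translations and Automata.}
The original proof translates YLTL into the first-order logic FO[$<,E$]~\cite{FZ17}. It then cites a translation into HyperQPTL~\cite{CFHH19} and a model-checking algorithm for the latter~\cite{Rabe16}. The hyperlogics can be bypassed by an encoding into quantified propositional temporal logic (QPTL), as done for a related logic in~\cite{FFS25}, or into the monadic second-order logic S1S. This is the most direct earlier route that we know of. All of these routes leave the real work to B\"uchi's decidability theorem~\cite{Buchi62}. Its standard proof builds automata for atoms, unions and projections, builds a complement automaton from a saturating congruence and a factorization lemma, and ends with an emptiness test.

\paragraph*{Colors and Lassos.}
We keep only the factorization lemma, which has a proof of a few lines. The semantics of a formula is a statement with finitely many quantifiers over infinite words. For each quantifier we color the finite words so that exchanging blocks of equal color does not change truth. Every infinite word can be cut into blocks that, after the first, all have the same color. A witness can therefore be replaced by a lasso, and the pigeonhole principle makes this lasso short. Negation costs nothing, since an exchange preserves falsity as well as truth. The algorithm never computes a color. It only needs a bound on how many there are.

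\paragraph*{Contributions.}
\begin{itemize}
  \item We prove the model-checking theorem of~\cite{FS25} for finite structures and all of YLTL, using no result beyond prenex normal form and the pigeonhole principle (Theorem~\ref{thm:mc}). The ingredients are classical and are credited in Section~\ref{sec:related}. Our contribution is to combine them so that no construction on automata or types remains.
  \item We observe that the theorem implies the decidability of QPTL (Proposition~\ref{prop:qptl}). A proof that cites B\"uchi's theorem thus cites a result equivalent to its goal, which is why we count the proof of that result when comparing arguments.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We recall the systems and the logic of~\cite{FS25}. Positions in words start at $0$, and $w[t,t')$ is the factor $w[t]\cdots w[t'-1]$. A \emph{block} is a nonempty finite word. We identify a $k$-tuple of equally long words over an alphabet $\Gamma$ with a word over $\Gamma^k$. The alphabet $\Gamma^0$ has one letter.

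\subsection{Multi-Agent Systems}

A finite \emph{Kripke structure} $\kripke=(S,s_0,\Delta,\AP,\Lambda)$ has a finite set $S$ of states, an initial state $s_0$, nonempty successor sets $\Delta(s)\subseteq S$, a finite set $\AP$ of propositions, and labels $\Lambda(s)\subseteq\AP$. An \emph{initial path} is a word $\rho\in S^\omega$ with $\rho[0]=s_0$ and $\rho[i+1]\in\Delta(\rho[i])$ for all $i$. Its \emph{trace} is $\Lambda(\rho[0])\Lambda(\rho[1])\cdots$, and $\Pi(\kripke)$ is the set of these traces.

Each of finitely many agents $a$ observes a set $\Omega(a)\subseteq\AP$. We write $\pi=_{a,i}\sigma$ if $\pi[j]\cap\Omega(a)=\sigma[j]\cap\Omega(a)$ for all $j\le i$. Each agent also has a similarity formula $\Sigma(a)$, described below. The triple $\ekripke=(\kripke,\Omega,\Sigma)$ is a finite \emph{similarity-extended Kripke structure}.

\subsection{Time, Knowledge and Counterfactuals}\label{subsec:logic}

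The formulas of YLTL are
\[
 \varphi ::= p \mid \lnot\varphi \mid \varphi\land\varphi \mid \X\varphi \mid \X^-\varphi \mid \varphi\U\varphi \mid \varphi\U^-\varphi \mid \K_a\varphi \mid \varphi\cf_a\varphi \mid \varphi\ucf_a\varphi \enspace.
\]
The last two operators are the counterfactuals `Would'~\cite{Lewis73} and `Universal Would'~\cite{FS23}, and KLTL is the fragment without them. The operators $\Diamond$ and $\Box$ are derived as usual, and $\varphi\mcf_a\psi$ abbreviates $\lnot(\varphi\cf_a\lnot\psi)$. Boolean connectives have their usual meaning. With all trace quantifiers ranging over $\Pi(\kripke)$, the other clauses are:
\begin{alignat*}{2}
 &\pi,i\models p &\quad\text{iff}\quad& p\in\pi[i],\\
 &\pi,i\models \X\varphi &\quad\text{iff}\quad& \pi,i+1\models\varphi,\\
 &\pi,i\models \X^-\varphi &\quad\text{iff}\quad& i>0\land(\pi,i-1\models\varphi),\\
 &\pi,i\models \varphi\U\psi &\quad\text{iff}\quad& \exists k\ge i.\ (\pi,k\models\psi)\land\forall j.\ i\le j<k\rightarrow(\pi,j\models\varphi),\\
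 &\pi,i\models \varphi\U^-\psi &\quad\text{iff}\quad& \exists k\le i.\ (\pi,k\models\psi)\land\forall j.\ k<j\le i\rightarrow(\pi,j\models\varphi),\\
 &\pi,i\models \K_a\varphi &\quad\text{iff}\quad& \forall\sigma.\ \pi=_{a,i}\sigma\rightarrow(\sigma,i\models\varphi),\\
 &\pi,i\models \varphi\cf_a\psi &\quad\text{iff}\quad& \big(\forall\sigma.\ \pi\preceq\sigma\rightarrow(\sigma,i\nvDash\varphi)\big)\lor\big(\exists\sigma.\ \pi\preceq\sigma\land T(\sigma)\big),\\
 &\pi,i\models \varphi\ucf_a\psi &\quad\text{iff}\quad& \forall\sigma.\ \big(\pi\preceq\sigma\land(\sigma,i\models\varphi)\big)\rightarrow\exists\tau.\ \tau\preceq\sigma\land T(\tau).
\end{alignat*}
Here $T(\sigma)$ abbreviates
\[
 (\sigma,i\models\varphi)\land\forall\sigma'.\ \big(\sigma'\preceq\sigma\land(\sigma',i\models\varphi)\big)\rightarrow(\sigma',i\models\psi) \enspace,
\]
and $\sigma\preceq\tau$ means that the triple $(\pi,\sigma,\tau)$ satisfies $\Sigma(a)$. We write $\ekripke\models\varphi$ if $\pi,0\models\varphi$ for all $\pi\in\Pi(\kripke)$.

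\paragraph*{Similarity formulas.}
$\Sigma(a)$ is a KLTL formula over $\AP\times\{1,2,3\}$, where $(p,r)$ refers to $p$ on the $r$-th trace of a triple. We evaluate it at position $0$, and we let an operator $\K_b$ inside it range over the componentwise $=_{b,i}$-equivalent triples from $\Pi(\kripke)$, with $i$ the position at which that operator is evaluated. The translation in~\cite{FS25} instead evaluates $\Sigma(a)$ at the current position and keeps the triple fixed under $\K_b$. Our proof covers these conventions as well. In~\cite{FS25}, $\preceq$ is also required to be a preorder in which $\sigma\preceq\pi$ implies $\pi\preceq\sigma$. We do not need this assumption.

\section{In-Depth Example}\label{sec:example}

This section only illustrates the proof. Consider a hiring system with two states and all four transitions, where only the non-initial state is labeled with $\offer$. Writing $1$ for a round with an offer and $0$ for one without, the traces are the infinite binary words that start with $0$. The applicant $a$ observes $\offer$.

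\subsection{Shortening a Witness}

A counterfactual with antecedent $\Box\Diamond\offer$ asks for traces with infinitely many offers, such as
\[
  0\cdot 001\cdot 0001\cdot 00001\cdots \enspace.
\]
Color a block according to whether it contains a $1$. Exchanging blocks of equal color does not affect the antecedent, even if infinitely many blocks are exchanged at once. All displayed blocks after the first have the same color, so $0(001)^\omega$ satisfies the antecedent too. The prefixes $0$ and $00$ of its loop have the same color, so we may shorten it to $0(01)^\omega$. The general proof makes the same two moves, with colors that also account for the inner quantifiers.

\subsection{One Bound per Quantifier}

The formula $\Box\lnot\K_a\X\lnot\offer$ says that the applicant is never certain of a rejection in the next round. It unfolds into the true statement
\[
  \forall\pi.\ \forall i.\ \exists\sigma.\ \pi=_{a,i}\sigma\land\offer\in\sigma[i+1] \enspace.
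\]
This becomes false if $\pi$ and $\sigma$ range over a finite set of traces containing $0^\omega$, because for large $i$ the applicant can tell $0^\omega$ from every other trace in the set. We therefore bound positions as well as traces, and let the bounds grow from each quantifier to the next.

\section{A Lasso Bound for YLTL}\label{sec:proof}

Fix a finite similarity-extended Kripke structure $\ekripke$ and a YLTL formula $\varphi$. We first unfold the semantics, then define the colors, and then shorten the witnesses.

\subsection{Unfolding the Semantics}

Let $\Gamma=S\cup\{\#\}$ with a fresh letter $\#$. Words in $\Gamma^\omega$ will represent both paths and positions. Let $\pos(x)$ be the first position of $\#$ in $x$, or $0$ if there is none. An \emph{atom} is a statement
\[
  \pos(x)<\pos(y) \qquad\text{or}\qquad x[\pos(y)]=s \quad (s\in S) \enspace.
\]

\begin{lemma}[Unfolding]\label{lem:unfold}
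From $\ekripke$ and $\varphi$ one can compute $Q_1,\dots,Q_m\in\{\exists,\forall\}$ and a Boolean combination $\theta$ of atoms such that
\begin{equation}\label{eq:prenex}
  \ekripke\models\varphi \quad\text{iff}\quad Q_1x_1\in\Gamma^\omega\ \cdots\ Q_mx_m\in\Gamma^\omega.\ \theta(x_1,\dots,x_m) \enspace.
\end{equation}
\end{lemma}

\begin{proof}
We first express $\ekripke\models\varphi$ using $i<j$, $\rho[i]=s$, Boolean connectives, and quantifiers over $i\in\mathbb{N}$ and $\rho\in\Gamma^\omega$. The relations $i\le j$, $i=0$ and $j=i+1$ are definable from $<$. A word $\rho$ is an initial path iff
\[
  \rho[0]=s_0\ \land\ \forall i.\bigvee_{s\in S,\ s'\in\Delta(s)}\big(\rho[i]=s\land\rho[i+1]=s'\big) \enspace.
\]
Replace each quantifier over traces $\pi$ by one over initial paths $\rho$, and replace $p\in\pi[i]$ by the disjunction of $\rho[i]=s$ over all $s$ with $p\in\Lambda(s)$. The relation $\pi=_{a,i}\sigma$ is expressed by $\forall j\le i.\bigwedge_{p\in\Omega(a)}(p\in\pi[j]\leftrightarrow p\in\sigma[j])$.

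Now every clause of Section~\ref{subsec:logic} has the required form, provided that $\preceq$ and the satisfaction of the immediate subformulas do. Expand the clauses recursively, first for the similarity formulas and then for $\varphi$. Similarity formulas contain no counterfactuals, so this terminates. Their expansion carries three path variables instead of one, and the conventions for them only affect the position at which it starts and the variables that $\K_b$ quantifies.

Finally, $\pos\colon\Gamma^\omega\to\mathbb{N}$ is onto, so we may replace each position variable by $\pos(x)$ for a fresh word variable $x$. Passing to prenex normal form gives~\eqref{eq:prenex}.
\end{proof}

For $0\le k\le m$, let $\theta_k(x_1,\dots,x_k)$ be the right-hand side of~\eqref{eq:prenex} without its first $k$ quantifiers. We regard it as a property of infinite words over $\Gamma^k$.

\subsection{Colors}

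For $k=m,\dots,1$, define the \emph{color} $c_k(u)$ of a block $u$ over $\Gamma^k$ by
\begin{align*}
  c_m(u) &= \text{the list of the distinct letters of $u$, in order of first occurrence},\\
  c_k(u) &= \{\,c_{k+1}(u,y)\mid y\in\Gamma^{|u|}\,\} \qquad\text{for } k<m \enspace.
\end{align*}
Let $n_m$ be the number of repetition-free lists over $\Gamma^m$, and let $n_k=2^{n_{k+1}}$ for $k<m$. Then $c_k$ takes at most $n_k$ values.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $1\le k\le m$, and let $u_j,v_j$ be blocks over $\Gamma^k$ with $c_k(u_j)=c_k(v_j)$ for all $j\in\mathbb{N}$. Then $\theta_k$ has the same truth value on $w=u_0u_1\cdots$ and on $w'=v_0v_1\cdots$.
\end{lemma}

\begin{proof}
We use downward induction on $k$. Let $k=m$. The list of the letters of $w$ in order of first occurrence is obtained from $c_m(u_0)c_m(u_1)\cdots$ by deleting repetitions, so $w'$ has the same list. This list determines every atom. Indeed, for $w=(x_1,\dots,x_m)$, the letter $w[\pos(x_r)]$ is the first entry with $\#$ in component $r$, or the first entry of the list if there is no such entry. Moreover, $\pos(x_r)$ is the first occurrence of that letter in $w$. The list thus gives both the letters at the positions $\pos(x_r)$ and the order of these positions.

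Let $k<m$ and $x\in\Gamma^\omega$. Cut $x=y_0y_1\cdots$ with $|y_j|=|u_j|$. Since $c_{k+1}(u_j,y_j)\in c_k(u_j)=c_k(v_j)$, there is a block $y'_j$ of length $|v_j|$ with $c_{k+1}(v_j,y'_j)=c_{k+1}(u_j,y_j)$. By induction, $\theta_{k+1}(w,x)$ and $\theta_{k+1}(w',y'_0y'_1\cdots)$ have the same truth value. By symmetry, $\theta_{k+1}(w,\cdot)$ and $\theta_{k+1}(w',\cdot)$ take the same set of truth values. This proves the claim for either choice of $Q_{k+1}$.
\end{proof}

\subsection{Lassos}

For $\ell\ge1$, an \emph{$\ell$-lasso} is a word $uv^\omega$ with $|u|=|v|=\ell$. Note that
\begin{equation}\label{eq:lasso}
  \alpha\beta^\omega \text{ is an $\ell$-lasso whenever } |\alpha|\le\ell \text{ and } |\beta| \text{ divides } \ell \enspace,
\end{equation}
because its suffix from position $\ell$ then has period $\ell$. To find lassos we use the following classical fact.

\begin{lemma}[Factorization]\label{lem:factor}
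Let the pairs $t<t'$ from an infinite set $I\subseteq\mathbb{N}$ be colored with finitely many colors. Then there are $t_0<t_1<\cdots$ in $I$ such that all pairs $(t_j,t_{j+1})$ have the same color.
\end{lemma}

\begin{proof}
Choose an infinite $J\subseteq I$ whose pairs use as few colors as possible, and call one of these colors red. Call $t\in J$ \emph{stuck} if there is no red pair $(t,t')$ with $t<t'\in J$. No pair of stuck elements is red, so by the choice of $J$ only finitely many elements are stuck. Start at an element of $J$ above all of them and follow red pairs forever.
\end{proof}

The next lemma replaces the value of one variable by a short lasso while leaving the earlier variables unchanged.

\begin{lemma}[Lasso Witnesses]\label{lem:lasso}
Let $1\le k\le m$ and let $w$ be an $\ell$-lasso over $\Gamma^{k-1}$. For every $x\in\Gamma^\omega$ there is an $(n_k!\cdot\ell)$-lasso $x'$ over $\Gamma$ such that $\theta_k(w,x')$ iff $\theta_k(w,x)$.
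\end{lemma}

\begin{proof}
Write $w=uv^\omega$ with $|u|=|v|=\ell$, and let $z=(w,x)$ and $n=n_k$. Call a pair $(\alpha,\beta)$ of blocks over $\Gamma^k$ \emph{good} if
\begin{enumerate}
  \item[(i)] $\theta_k(\alpha\beta^\omega)$ iff $\theta_k(z)$, and
  \item[(ii)] erasing the last component turns $\alpha$ into a word in $uv^*$ and $\beta$ into a word in $v^+$.
\end{enumerate}

Color each pair $t<t'$ of positive multiples of $\ell$ with $c_k(z[t,t'))$, and take $t_0<t_1<\cdots$ from Lemma~\ref{lem:factor}. Then $(z[0,t_0),z[t_0,t_1))$ is good. Condition (ii) holds because we cut at positive multiples of $\ell$. Condition (i) follows from Lemma~\ref{lem:exchange} by exchanging every block $z[t_j,t_{j+1})$ for $z[t_0,t_1)$.

Now take a good pair with $|\alpha|+|\beta|$ minimal. Suppose that one of its two blocks, say $\gamma$, is longer than $n\ell$. By (ii), $\gamma$ has prefixes of lengths $\ell,2\ell,\dots,(n+1)\ell$, and two of them have the same color. Hence
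\[
  \gamma=\gamma_1\gamma_2\gamma_3 \qquad\text{with}\qquad c_k(\gamma_1)=c_k(\gamma_1\gamma_2) \enspace,
\]
where $|\gamma_1|$ and $|\gamma_2|$ are positive multiples of $\ell$, and $\gamma_3$ may be empty. Replace $\gamma$ by $\gamma_1\gamma_3$. This preserves (ii), since the first $k-1$ components only lose whole copies of $v$. It preserves (i) by Lemma~\ref{lem:exchange}, since in $\alpha\beta^\omega$ we exchange the block $\gamma_1\gamma_2$ for $\gamma_1$, either once in $\alpha$ or in every copy of $\beta$. This contradicts minimality.

Thus $|\alpha|,|\beta|\in\{\ell,2\ell,\dots,n\ell\}$, and $\alpha\beta^\omega$ is an $(n!\cdot\ell)$-lasso by~\eqref{eq:lasso}. By (ii) it has the form $(w,x')$, and by (i) this $x'$ is as required.
\end{proof}

\subsection{Model Checking}

We can now prove the main theorem of~\cite{FS25}.

\begin{theorem}[YLTL Model Checking]\label{thm:mc}
It is decidable, for a finite similarity-extended Kripke structure $\ekripke$ and a YLTL formula $\varphi$, whether $\ekripke\models\varphi$.
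\end{theorem}

\begin{proof}
Compute the statement~\eqref{eq:prenex} and the numbers $\ell_0=1$ and $\ell_k=n_k!\cdot\ell_{k-1}$ for $1\le k\le m$. Let $L_k$ be the finite set of $\ell_k$-lassos over $\Gamma$. If $x_j\in L_j$ for all $j<k$, then $w=(x_1,\dots,x_{k-1})$ is an $\ell_{k-1}$-lasso by~\eqref{eq:lasso}. By Lemma~\ref{lem:lasso}, $\theta_k(w,\cdot)$ takes the same truth values on $L_k$ as on $\Gamma^\omega$. Hence $\theta_{k-1}(w)$ holds iff $Q_kx_k\in L_k.\ \theta_k(w,x_k)$. Applying this for $k=1,\dots,m$ in turn gives
\[
  \ekripke\models\varphi \quad\text{iff}\quad Q_1x_1\in L_1\ \cdots\ Q_mx_m\in L_m.\ \theta(x_1,\dots,x_m) \enspace.
\]
Atoms can be evaluated on lassos, since $\pos(uv^\omega)$ is found by scanning $uv$. The right-hand side is therefore decided by enumerating the finite sets $L_k$.
\end{proof}

The bound $\ell_m$ is a tower of exponentials whose height grows with $m$, and $m$ also counts the quantifiers over positions. We claim no improvement in complexity, and automata remain the better basis for a tool. Some non-elementary growth is unavoidable already for KLTL~\cite{BMM24}.

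\subsection{Side Result on the Strength of the Theorem}

The following observation is not used above. It shows that counterfactuals can simulate propositional quantifiers. QPTL~\cite{SVW87} is built from propositions, Boolean connectives, $\X$, $\U$ and quantifiers $\exists p$. The formula $\exists p.\,\chi$ holds at a position of a word if $\chi$ holds there on some word that differs from it at most in $p$.

\begin{proposition}\label{prop:qptl}
Validity of QPTL formulas reduces effectively to YLTL model checking on finite structures.
\end{proposition}

\begin{proof}
Let $\AP$ contain the propositions of a QPTL formula $\psi$. Take $S=2^{\AP}$, $s_0=\emptyset$, $\Delta(s)=S$ and $\Lambda(s)=s$, so that the traces are all words starting with $\emptyset$. For each $p\in\AP$ take an agent $a_p$ with $\Omega(a_p)=\emptyset$ and
\[
  \Sigma(a_p)=\Box\bigwedge_{q\ne p}\big((q,2)\leftrightarrow(q,3)\big) \enspace.
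\]
Then $\preceq$ is agreement outside $p$. This is an equivalence relation, so it meets the requirements of~\cite{FS25}. By reflexivity, $T(\sigma)$ never holds for the consequent $\mathit{false}$. Hence $\lnot(\chi\cf_{a_p}\mathit{false})$ holds at $\pi,i$ iff $\chi$ holds at $i$ on some trace that agrees with $\pi$ outside $p$. Obtain $\psi'$ by replacing each $\exists p.\,\chi$ in $\psi$ in this way, from the inside out. The truth of a QPTL formula at $i\ge1$ does not depend on the letter at position $0$, so by induction $\psi$ and $\psi'$ agree on every trace at all $i\ge1$. Thus $\psi$ is valid iff $\ekripke\models\X\psi'$.
\end{proof}

QPTL and S1S translate effectively into each other (see~\cite{SVW87}), so Theorem~\ref{thm:mc} contains B\"uchi's decidability theorem.

\section{Related Work}\label{sec:related}

The logic and Theorem~\ref{thm:mc} are due to Finkbeiner and Siber~\cite{FS25}, who had earlier treated counterfactuals as top-level operators~\cite{FS23}. Finkbeiner, Frenkel and Siber~\cite{FFS25} reduce model checking for a fragment of a second-order variant to QPTL satisfiability. Lemma~\ref{lem:unfold} is a routine encoding of the same kind, and our proof departs from these works after that step. For knowledge and time without counterfactuals, see van der Meyden and Shilov~\cite{MS99}, Bozzelli et al.~\cite{BMM24}, and the automata-based treatment in Bollig's lecture notes~\cite{Bollig26}.

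The closest method is Shelah's composition method~\cite{Shelah75}, explained for words by Thomas~\cite{Thomas97}. Our colors are the usual types of that method, and Lemma~\ref{lem:exchange} is its back-and-forth argument for concatenations. Shelah's decision procedure also avoids automata, but it computes sums and infinite sums of types and determines which types are realized. We replace these computations by Lemma~\ref{lem:lasso}, which only counts colors. Deciding a theory by bounding each quantifier in terms of the earlier ones is the technique of Ferrante and Rackoff~\cite{FR79}.

The role of ultimately periodic words goes back to B\"uchi~\cite{Buchi62}. Calbrix, Nivat and Podelski~\cite{CNP94} decide S1S with finite automata that read representations of such words. Lichter and Smolka~\cite{LS18} study S1S with all set quantifiers restricted to them, by way of B\"uchi complementation. Hsu et al.~\cite{HSSB23} use lassos in bounded model checking of hyperproperties.

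Lemma~\ref{lem:factor} is essentially B\"uchi's sequential lemma, which he derived from Ramsey's theorem. A direct proof is attributed to Sch\"utzenberger; see de Luca and Zamboni~\cite{LZ16} for such factorization results. Tsay and Vardi~\cite{TV26} review B\"uchi complementation together with a Ramsey-free proof of the lemma for congruences. The proof given here adapts the familiar peak argument for monotone subsequences, and we claim no novelty for it.

\section{Conclusion \& Outlook}

We have shown that YLTL can be model checked on finite structures by evaluating its semantics on finitely many lassos. Once the semantics is unfolded, the proof consists of an exchange property, a factorization and the pigeonhole principle. Only Lemma~\ref{lem:unfold} refers to the logic, so the proof extends to any further operator whose semantics can be written with our two kinds of atoms and quantifiers over paths and positions. It remains to be seen whether coarser colors give lasso lengths of practical size for requirements like the one in Section~\ref{sec:intro}.

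\end{document}
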